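# LTL-Constrained Policy Optimization with Function Approximation, without Horizon or Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give finite-sample guarantees for policy optimization under linear temporal logic (LTL) constraints on general state and action spaces, with general function approximation. The number of simulator transitions involves no horizon, hitting time, mixing time or number of states. Besides the cost of estimating one-step dynamics, it depends on the size $Q$ of the specification automaton and on a new parameter $D$, the *conditional capacity* of the dynamics. This parameter is at most the rank of the transition kernel. It is also bounded for every nonlinear system with Gaussian noise on a box.

The main tool is a perturbation theorem: relative error $\eta$ in the kernel causes relative error $O(\eta DQ)$ in the satisfaction probability and costs of every policy. In particular, rank can replace the number of states in the Freidlin–Wentzell perturbation bound. We prove a nearly matching sample complexity lower bound. We also determine exactly which precompact families of transition laws allow all such specifications to be learned.

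## 1 Introduction

LTL separates what an agent must do from what it should economize on. Its main applications, in robotics and control, have continuous states and unknown dynamics. Finite-sample optimality guarantees for it, however, have been developed mainly for finite Markov decision processes (MDPs).

The difficulty is that an LTL formula has no horizon. Its outcome may be decided by events too rare to appear in the data, so some assumption is unavoidable [2, 3]. Voloshin, Le, Chaudhuri and Yue [1] assume a generative model and a lower bound $\beta$ on nonzero transition probabilities. They learn a policy that nearly maximizes the satisfaction probability and, subject to that, nearly minimizes cost. Their bound involves the number of states $|\mathcal S|$, ergodicity coefficients, and a value bound whose general choice is of order $\beta^{-|\mathcal S|}$. They leave continuous spaces and function approximation open.

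We give such an extension. Our contributions are:

1. **A horizon-free simulation theorem on general state spaces** (Theorem 5.2). Its constant is the conditional capacity, which is at most the rank.
2. **A sample complexity bound with function approximation** (Theorem 5.1), covering satisfaction probability, average cost and transient cost. To our knowledge, it is the first for general LTL in continuous spaces that involves no time scale of the system.
3. **Polynomial bounds for nonlinear Gaussian systems in fixed dimension** (Corollary 5.4), although their hitting times can be exponential.
4. **Lower bounds and a characterization of learnability** (Section 6). The latter identifies the continuous counterpart of the assumption on $\beta$.

## 2 Motivating Examples

**Example 1 (Slow Escape).** A particle in $[0,1]$ is pulled toward the center and perturbed by Gaussian noise of scale $\sigma$. It must reach a goal near one end before a hazard near the other. Either event takes time $\exp(\Theta(\sigma^{-2}))$, so an analysis that adds up one-step errors needs an exponentially accurate model.

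For a finite chain, relative error $\eta$ changes hitting probabilities by a factor $\exp(O(\eta|\mathcal S|))$, whatever the time scale [13]. Discretization does not make this bound useful. Relative accuracy $\eta$ requires a grid with $\Omega(1/\eta)$ cells, so the factor does not approach one.

**Example 2 (Counter).** A random walk on $\{-M,\dots,M\}$ has unknown bias $\pm\varepsilon/M$, and the agent must bet on its exit side. There are only two candidate models, and no transition is rare. Yet the bet is worth $\Theta(\varepsilon)$ and takes $\Omega(M^2/\varepsilon^2)$ samples to get right. A bound must therefore account for how much the state can remember, in addition to the complexity of the model class.

## 3 Background and Problem Formulation

### 3.1 Labelled MDPs and Automata

The state space $\mathcal X$ and action space $\mathcal A$ are standard Borel, and all functions are measurable. The initial state, a finite-valued labelling $L$, and a bounded cost $c(x,a)\ge0$ are known. The kernel $P$ is unknown. We call the laws $P(\cdot\mid x,a)$ its *rows*, and write $\nu(w)=\int w\,d\nu$.

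A specification automaton has a state set $\mathcal Q$ of size $Q$, an initial state, an update map $\mathsf{next}$, optional jump moves, and an acceptance family $\mathcal F\subseteq2^{\mathcal Q}$. In state $(x_t,q_t)$ the agent chooses an action $a_t$ and a state $\tilde q_t$, which is $q_t$ or the target of a permitted jump. Then
$$x_{t+1}\sim P(\cdot\mid x_t,a_t),\qquad q_{t+1}=\mathsf{next}(\tilde q_t,L(x_{t+1})).$$
Let $\mathrm{Inf}$ be the set of states occurring infinitely often in $(q_t)$, and let $\mathrm{Acc}=\{\mathrm{Inf}\in\mathcal F\}$. This covers deterministic Rabin automata, hence all of LTL [24]. It also covers the limit-deterministic automata of [1], with a jump sharing its time step with an action.

As in [1], a *policy* is a stationary randomized policy on $\mathcal X\times\mathcal Q$.

### 3.2 Problem Formulation

For each policy $\pi$, let $\kappa$ be the hitting time of a set $R_\pi\subseteq\mathcal X\times\mathcal Q$. For finite MDPs, $R_\pi$ is the set of recurrent states. In general we allow any choice that depends on the kernel only through the null sets of its rows. Write $c_t=c(x_t,a_t)$ and define
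$$p_\pi=\mathbb P_\pi(\mathrm{Acc}),\qquad J_\pi=\mathbb E_\pi\Big[\mathbf 1_{\mathrm{Acc}}\sum_{t\le\kappa}c_t\Big],\qquad g_\pi=\limsup_{\gamma\uparrow1}\,(1-\gamma)\,\mathbb E_\pi\Big[\mathbf 1_{\mathrm{Acc}}\sum_t\gamma^tc_t\Big].$$
Put $p^*=\sup_\pi p_\pi$ and $V_\pi=J_\pi+\lambda g_\pi$, where $\lambda\ge0$. For finite MDPs, $V_\pi$ is the normalized objective of [1].

**Problem 1.** Given $\varepsilon\in(0,1)$, $\delta\in(0,\frac12]$, a planning tolerance $\tau>0$, and a simulator that samples any requested row of $P$, return $\hat\pi$ such that, with probability at least $1-\delta$:

- (i) $p_{\hat\pi}\ge(1-\varepsilon)p^*$;
- (ii) $V_{\hat\pi}\le(1+\varepsilon)V_\pi+\tau$ for every $\pi$ with $p_\pi\ge e^{-\varepsilon/10}p^*$.

The comparators in (ii) include all probability-optimal policies. Unlike [1], we use relative errors, since transient costs can be exponentially large, and we allow costs below the comparator's. The tolerance $\tau$ only handles unattained infima and does not affect the sample size.

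## 4 Approach

### 4.1 Conditional Capacity

Define the Hellinger distance and the ratio distance by
$$d_H(\nu,\nu')^2=1-\int\sqrt{d\nu\,d\nu'},\qquad d_\infty(\nu,\nu')=\inf\{\eta\ge0:e^{-\eta}\nu\le\nu'\le e^\eta\nu\}.$$
For two kernels, take the supremum over corresponding rows.

**Definition 4.1 (Conditional Capacity).** For a family $\mathcal N$ of probability laws on $\mathcal X$, let
$$D(\mathcal N)=\sup\sum_i\frac{\nu_i(w_i)}{\nu_i(w)}.$$
The supremum is over finitely many $\nu_i\in\mathcal N$ and bounded functions $w_i\ge0$ and $w\ge\sum_iw_i$ with $\nu_i(w)>0$. The capacity $D(P)$ of a kernel is that of its set of rows.

Think of sending message $i$ by drawing from $\nu_i$. The receiver may discard the draw, and otherwise guesses the message. The $i$th term is its success probability, conditional on guessing. Conditioning matters because a specification can wait for a rare event.

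**Proposition 4.2 (Capacity Bounds).**

- (a) If $\mathcal N$ spans a space of dimension $k$, then $D(\mathcal N)\le k$.
- (b) If $k$ balls of $d_\infty$-radius $1$ cover $\mathcal N$, then $D(\mathcal N)\le e^2k$.
- (c) Suppose the laws have the form $\nu_u(dx)\propto e^{\langle u,t(x)\rangle}\mu(dx)$, for a finite measure $\mu$ and $u,t(x)\in[0,R]^n$. Then $D(\mathcal N)\le e^{n/4}(2R+1)^n$.
- (d) If each member of $\mathcal N'$ is within $d_\infty$-distance $\eta$ of a member of $\mathcal N$, then $D(\mathcal N')\le e^{2\eta}D(\mathcal N)$.

Part (a) applies to linear and low-rank MDPs, including those with signed factors.

### 4.2 High-Level Intuition

The conditional probability of acceptance is a martingale along a run. A relative perturbation of size $\eta$ biases each step by $O(\eta)$ times its mean absolute increment. There is no bound on the number of steps.

We cancel these biases by composing the value with a convex function, much as a scale function removes the drift of a diffusion. A kink at level $y$ yields a Jensen gain at every step that substantially straddles $y$. A kink of size $O(\eta)$ pays for the bias at that step, each time the step occurs.

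The central fact, Lemma A.4, is that $O(D)$ levels suffice for every row to straddle one. This holds for an arbitrary value function, with no smoothness assumption. Over all automaton states, the total bending is $O(\eta DQ)$.

### 4.3 Additional Assumptions and Definitions

The learner has a model class $\mathcal P$ containing $P$.

**Assumption 1 (Detectable Relative Errors).** For a known $\beta\in(0,1]$ and all $P',P''\in\mathcal P$,
$$d_H(P',P'')^2\ge\beta\min\{1,d_\infty(P',P'')^2\}.$$

**Assumption 2 (Bounded Capacity).** $D(P)\le D$ for a known $D$.

Finite MDPs with nonzero probabilities at least $p_{\min}$ satisfy both, with $\beta=p_{\min}/8$ and $D=|\mathcal X|$. For Assumption 1, use $|\sqrt p-\sqrt{p'}|\le\sqrt2\,d_H$ entrywise. In general, Assumption 1 permits arbitrarily rare events.

**Definition 4.3 (Core).** A *$\rho$-core* is a nonempty list $z_1,\dots,z_E$ of state-action pairs such that, for all $P',P''\in\mathcal P$,
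$$\sum_jd_H\big(P'(\cdot\mid z_j),P''(\cdot\mid z_j)\big)^2\le\rho^2\quad\Longrightarrow\quad d_H(P',P'')\le\rho.$$

One can build a core by repeatedly appending a point that witnesses a violation. The number of points appended is at most the Hellinger version of the eluder dimension [19], and at most $|\mathcal P|^2$.

### 4.4 Main Algorithm

> **Algorithm 1.** Set $\eta=\varepsilon/(8000DQ)$ and $\rho=\eta\sqrt\beta$.
>
> 1. Choose a $\rho$-core of size $E$ and a finite $\mathcal P_0\subseteq\mathcal P$ that covers $\mathcal P$ within $d_\infty$-distance $\rho^2/E$.
> 2. Draw $m=\lceil2\rho^{-2}\log(|\mathcal P_0|/\delta)\rceil$ transitions at each core point.
> 3. Let $\hat P$ maximize the likelihood over $\mathcal P_0$. Let $\hat p$ and $\hat V$ denote values under $\hat P$.
> 4. Return a policy minimizing $\hat V_\pi$ to within $\tau/2$, subject to $\hat p_\pi\ge e^{-3\varepsilon/10}\hat p^*$.

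## 5 End-To-End Guarantees

**Theorem 5.1 (Sample Complexity).** Suppose Assumptions 1 and 2 hold and the core and cover in Step 1 exist. Then Algorithm 1 solves Problem 1 using
$$O\!\left(\frac{D^2Q^2}{\beta\varepsilon^2}\,E\log\frac{|\mathcal P_0|}{\delta}\right)$$
transitions in total. The same data suffice simultaneously for all labellings, costs, weights $\lambda$, and automata with at most $Q$ states.

The theorem rests on the following deterministic statement.

**Theorem 5.2 (Horizon-Free Simulation).** Let $D(P)\le D$, and let $P'$ be any kernel with $d_\infty(P,P')\le\eta\le1/100$. For every automaton with $Q$ states and every policy, each of $p_\pi$, $J_\pi$ and $g_\pi$ differs between $P$ and $P'$ by a factor of at most $\exp(800\eta DQ)$.

The proof also gives a result about ordinary Markov chains.

**Corollary 5.3 (Rank Replaces the Number of States).** Let $P$ be a Markov kernel of rank $k$, and let $d_\infty(P,P')\le\eta\le1/100$. Then hitting probabilities, expected hitting times, and discounted sums of nonnegative rewards differ by a factor of at most $e^{260k\eta}$. For finite irreducible chains, so does each stationary probability. The rank of $P'$ is unrestricted.

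A *Gaussian system* has $\mathcal X=[0,1]^n$, a known $\sigma\in(0,1]$, and an unknown drift $f:\mathcal X\times\mathcal A\to\mathcal X$. The next state has law $N(f(x,a),\sigma^2I)$ conditioned on $\mathcal X$.

**Corollary 5.4 (Nonlinear Control).** Gaussian systems satisfy both assumptions with $D=(4/\sigma)^n$ and $\beta=\Omega(\sigma^2/n)$. For fixed $n$:

- (a) If $f$ lies in a known $d$-dimensional linear space of functions, then $\tilde O(d^2Q^2\sigma^{-2n-2}\varepsilon^{-2})$ transitions solve Problem 1.
- (b) Suppose instead that $\mathcal A$ is a unit cube of fixed dimension and $f$ is $K$-Lipschitz. Suppose labels are constant on the cells of a given uniform grid, and acceptance is Büchi or Rabin. With probability $1-\delta$, one can compute a policy whose satisfaction probability is at least $1-\varepsilon$ times that of any *history-dependent* policy. Time and samples are polynomial in $K$, $1/\sigma$, $1/\varepsilon$, $\log(1/\delta)$, the number of cells and the automaton size.

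## 6 Lower Bounds

In this section a learner may query adaptively. It *succeeds* if, for each $P\in\mathcal P$, it returns $\hat\pi$ with $p_{\hat\pi}\ge p^*-\varepsilon$ with probability at least $3/4$.

**Theorem 6.1 (Tightness).** Let $d\ge1$, $D\ge5$ and $Q\ge3$ be integers, and let $0<\beta,\varepsilon\le1/240$. There is a class of $2^d$ kernels satisfying both assumptions, with cores of size $O(d\log 2d)$, and an LTL task with a $Q$-state automaton, for which success requires
$$\Omega\!\left(\frac{d^2D^2Q^2}{\beta\varepsilon^2}\right)$$
transitions. Theorem 5.1 matches this within a factor $O(\log2d)$.

**Theorem 6.2 (Dimension).** Fix $n$, and let $\varepsilon$ and $\sigma\sqrt{\log(1/\sigma\varepsilon)}$ be sufficiently small. There is a class of two Gaussian systems and a reach-avoid task for which success requires $\tilde\Omega(\sigma^{-2n}\varepsilon^{-2})$ transitions.

Call a family $\mathcal N$ of laws *learnable* if success is possible for every specification and every finite class $\mathcal P$ with rows in $\mathcal N$, using a number of samples that depends only on $\mathcal N$, $|\mathcal P|$, $Q$ and $\varepsilon$.

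**Theorem 6.3 (Characterization).** Let $\mathcal N$ be totally bounded in $d_H$. Then $\mathcal N$ is learnable if and only if it is totally bounded in $d_\infty$.

On a finite space, this criterion says exactly that nonzero probabilities are bounded below, as assumed in [1]. On continuous spaces it admits Gaussian systems. It excludes uniform noise with a continuum of possible centers.

## 7 Related Work

**LTL and RL.** Problem 1 adapts [1]. Other finite-state PAC bounds use mixing time [4], recurrence time [5], or expected conditional distance [6]. The negative half of Theorem 6.3 uses the rare-event obstruction behind [2, 3].

**Continuous Spaces and Function Approximation.** Kazemi and Soudjani [7] reduce continuous-state LTL to reachability, with an error controlled by an expected visit count. Lavaei et al. [8] give discretization guarantees for finite horizons. Soundness, completeness and optimality of abstractions are studied in [9, 10, 11]. For low-rank MDPs with per-step rewards, recent PAC bounds are polynomial in the horizon [12]. That setting is online and does not require Assumption 1.

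**Perturbation Theory.** The closest predecessors of Theorem 5.2 are the relative perturbation bounds of Freidlin and Wentzell [13] and O'Cinneide [14]. Solan [15] and Chatterjee [16] extend these to games and parity objectives, and Thiede et al. [17] refine them entrywise. Such bounds have already been used for learning finite MDPs [18], so we claim no novelty for polynomial tabular rates. Their time-independent constants count states or cells of a partition. Ours remains bounded as a discretization is refined.

**Borrowed Tools.** With $w=1$, Definition 4.1 is the Shtarkov sum [21]. Proposition 4.2(c) uses Minty's parametrization of monotone maps [22]. The likelihood argument is standard [26]. Theorem 6.1 combines Assouad's method with the two-ladder chain of Haddad and Monmege [23].

## 8 Discussion

Under bounded capacity, a polynomially accurate one-step model determines infinite-horizon behavior, however slowly that behavior unfolds.

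Several limits remain. We assume realizability and a simulator. For general classes, Algorithm 1 is a statistical procedure, and our polynomial-time result covers only satisfaction probability in Lipschitz Gaussian systems. The Gaussian upper and lower bounds differ by $\sigma^{-2}$ and logarithms in their dependence on the noise. Finally, $Q$ can be doubly exponential in the formula length.

## References

1. C. Voloshin, H. M. Le, S. Chaudhuri, Y. Yue. Policy optimization with linear temporal logic constraints. NeurIPS, 2022.
2. C. Yang, M. Littman, M. Carbin. On the (in)tractability of reinforcement learning for LTL objectives. arXiv:2111.12679.
3. R. Alur, S. Bansal, O. Bastani, K. Jothimurugan. A framework for transforming specifications in reinforcement learning. arXiv:2111.00272.
4. J. Fu, U. Topcu. Probably approximately correct MDP learning and control with temporal logic constraints. arXiv:1404.7073.
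5. M. Perez, F. Somenzi, A. Trivedi. A PAC learning algorithm for LTL and omega-regular objectives in MDPs. arXiv:2310.12248.
6. J. Svoboda, S. Bansal, K. Chatterjee. Reinforcement learning from reachability specifications: PAC guarantees with expected conditional distance. ICML, 2024.
7. M. Kazemi, S. Soudjani. Formal policy synthesis for continuous-space systems via reinforcement learning. arXiv:2005.01319.
8. A. Lavaei, F. Somenzi, S. Soudjani, A. Trivedi, M. Zamani. Formal controller synthesis for continuous-space MDPs via model-free reinforcement learning. ICCPS, 2020.
9. Y. Meng, J. Liu. Robustly complete finite-state abstractions for control synthesis of stochastic systems. arXiv:2303.05566.
10. I. Gracia, L. Laurenti, M. Mazo Jr., A. Abate, M. Lahijanian. Temporal logic control for nonlinear stochastic systems under unknown disturbances. arXiv:2412.11343.
11. I. Gracia, M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377.
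12. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.
13. M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*, Chapter 6. Springer, 1984.
14. C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
15. E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.*, 2003.
16. K. Chatterjee. Robustness of structurally equivalent concurrent parity games. arXiv:1107.2009.
17. E. Thiede, B. Van Koten, J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.
18. J. Křetínský, G. Pérez, J.-F. Raskin. Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. CONCUR, 2018.
19. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
20. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
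21. Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.
22. G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
23. S. Haddad, B. Monmege. Interval iteration algorithm for MDPs and IMDPs. *Theoret. Comput. Sci.*, 2018.
24. C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
25. K. Chatterjee, L. de Alfaro, T. Henzinger. The complexity of stochastic Rabin and Streett games. ICALP, 2005.
26. T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

## A Analysis: Statements with Proof

### A.1 Sample Complexity Guarantee

**Proof of Theorem 5.1.** Let $\Lambda(P')$ be the log-likelihood of the data. Let $h_j(P')$ be the Hellinger distance between the rows of $P'$ and $P$ at $z_j$. For each $P'\in\mathcal P_0$,
$$\mathbb E\,e^{(\Lambda(P')-\Lambda(P))/2}=\prod_j(1-h_j(P')^2)^m\le e^{-m\sum_jh_j(P')^2}.$$
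By Markov's inequality and a union bound, with probability at least $1-\delta$ every $P'\in\mathcal P_0$ satisfies
$$m\sum_jh_j(P')^2\le\log(|\mathcal P_0|/\delta)+\tfrac12(\Lambda(P)-\Lambda(P')).$$
The covering property gives $\Lambda(\hat P)\ge\Lambda(P)-m\rho^2$. Hence $\sum_jh_j(\hat P)^2\le\rho^2$. The core property gives $d_H(\hat P,P)\le\rho$, and Assumption 1 gives $d_\infty(\hat P,P)\le\eta$. This event does not depend on the task.

Put $\xi=\varepsilon/10$. By Theorem 5.2, all $\hat p_\pi$ and $\hat V_\pi$ are within a factor $e^\xi$ of their true values. Thus
$$p_{\hat\pi}\ge e^{-4\xi}\hat p^*\ge e^{-5\xi}p^*\ge(1-\varepsilon)p^*.$$
If $p_\pi\ge e^{-\xi}p^*$, then $\hat p_\pi\ge e^{-3\xi}\hat p^*$, so $\pi$ is feasible in Step 4. Therefore
$$V_{\hat\pi}\le e^\xi(\hat V_\pi+\tau/2)\le(1+\varepsilon)V_\pi+\tau.$$
The number of samples is $mE$. ∎

### A.2 Simulation Theorem

Fix a policy and put $\Delta=260\eta DQ$. The process $\zeta_t=(x_t,q_t,a_t,\tilde q_t)$ is a Markov chain. Let $T$ and $T'$ be its transition operators under $P$ and $P'$. Primes will denote quantities under $P'$.

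By Proposition 4.2(d), both kernels have capacity at most $e^{2\eta}D$, and $252e^{2\eta}\le260$. The arguments below use only this capacity bound, so they also hold with $P$ and $P'$ exchanged.

**Lemma A.1.** For every bounded $W(\zeta)$ there is a convex $F$, with $F(0)=0$ and slopes in $[e^{-\Delta},1]$, such that $T'F(W)\ge F(TW)$.

*Proof.* Let $W_q(x')$ be the average of $W$ over the policy's choices at $(x',\mathsf{next}(q,L(x')))$. Apply Lemma A.3 below to these $Q$ functions. Let $\nu,\nu'$ be the rows of $P,P'$ at $(x,a)$. Jensen's inequality and that lemma give
$$T'F(W)(\zeta)\ge\nu'(F(W_{\tilde q}))\ge F(\nu(W_{\tilde q}))=F(TW(\zeta)).\qquad∎$$

**Lemma A.2 (Killed Sums).** For functions $r(\zeta)\ge0$ and $\gamma(\zeta)\in[0,1]$, let $U=\sum_{t\ge0}(\gamma T)^tr$. Then $U'\ge e^{-\Delta}U$.

*Proof.* By monotone convergence, assume $r$ is bounded and $\sup\gamma<1$. Then $U$ is bounded and $U=r+\gamma TU$. Take $F$ from Lemma A.1 for $U$. The slope bound, convexity with $F(0)=0$, and Lemma A.1 give, in turn,
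$$F(U)\le r+F(\gamma TU)\le r+\gamma F(TU)\le r+\gamma T'F(U).$$
Iterating gives $F(U)\le U'$. Finally, $F(U)\ge e^{-\Delta}U$. ∎

Taking $r=\mathbf 1_B$ and $\gamma=\mathbf 1_{B^c}$ compares the probabilities of hitting any set $B$.

**Proof of Theorem 5.2.** We use Lévy's zero-one law in this form: if events $A_t$ increase or decrease to $A$, then $\mathbb P(A_t\mid\zeta_0,\dots,\zeta_t)\to\mathbf 1_A$ almost surely.

*Step 1: recurrence.* For $C\subseteq\mathcal Q$, let
$$h_C(\zeta)=\mathbb P_\zeta(q_t\in C\text{ for all }t,\text{ and }\mathrm{Inf}=C).$$
Then $h_C=\mathbf 1_{q\in C}\,Th_C$. Take $F$ from Lemma A.1 for $h_C$. Under $P'$, the process
$$M_t=F(h_C(\zeta_t))\prod_{s<t}\mathbf 1_{q_s\in C}$$
is a submartingale in $[0,1]$. Hence $\mathbb P'_\zeta(M_\infty>0)\ge M_0\ge e^{-\Delta}h_C(\zeta)$.

On $\{M_\infty>0\}$, the run stays in $C$ and $\liminf h_C(\zeta_t)>0$. Fix $q\in C$. By Lemma A.2, the conditional $P'$-probability of visiting $q$ at or after time $t$ is at least $e^{-\Delta}h_C(\zeta_t)$. By Lévy's law, $q\in\mathrm{Inf}$ almost surely on $\{M_\infty>0\}$. Therefore $h'_C\ge e^{-\Delta}h_C$.

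*Step 2: acceptance.* Let $p(\zeta)=\mathbb P_\zeta(\mathrm{Acc})$ and $H=\sum_{C\in\mathcal F}h_C$. Step 1 gives $p'\ge e^{-\Delta}H$.

The events $\mathrm{Acc}\cap\{q_s\in\mathrm{Inf}\text{ for all }s\ge t\}$ increase to $\mathrm{Acc}$. Their conditional $P$-probabilities at time $t$ are $H(\zeta_t)$. So, for any $u<1$, $P$-almost every accepted run hits $\{H>u\}$. By Lemma A.2, this set is hit under $P'$ with probability at least $e^{-\Delta}p$. The strong Markov property gives $p'\ge ue^{-2\Delta}p$. Letting $u\uparrow1$ gives $p'\ge e^{-2\Delta}p$ at every $\zeta$.

*Step 3: costs.* Acceptance is shift-invariant. Conditioning at time $t$ therefore replaces $\mathbf 1_{\mathrm{Acc}}c_t$ by $p(\zeta_t)c_t$. So $J_\pi$ is a killed sum with $r=cp$ and $\gamma=\mathbf 1_{R_\pi^c}$, averaged over $\zeta_0$. The set $R_\pi$ is the same for both kernels, since their rows have the same null sets.

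Step 2 and Lemma A.2 give $J'_\pi\ge e^{-3\Delta}J_\pi$. The same argument with constant $\gamma$ gives $g'_\pi\ge e^{-3\Delta}g_\pi$. Exchanging the kernels completes the proof. ∎

**Proof of Corollary 5.3.** Use Proposition 4.2(a) and Lemma A.2 with $Q=1$. Hitting times correspond to $r=\gamma=\mathbf 1_{B^c}$. Stationary probabilities are limits of normalized discounted occupation probabilities. ∎

### A.3 The Convex Correction

**Lemma A.3.** Let $D(\mathcal N)\le D$, let $W_1,\dots,W_Q$ be bounded real functions on $\mathcal X$, and let $\eta\le1/100$. There is a convex $F$, with $F(0)=0$ and slopes in $[e^{-252\eta DQ},1]$, such that
$$\nu'(F(W_q))\ge F(\nu(W_q))$$
for all $q$, all $\nu\in\mathcal N$, and all laws $\nu'$ with $d_\infty(\nu,\nu')\le\eta$.

For a bounded $W$ and a law $\nu$, write
$$m_\nu=\nu(W),\qquad \ell_\nu=\nu((W-m_\nu)_+)=\nu((m_\nu-W)_+).$$
When $\ell_\nu>0$, the levels straddled by $\nu$ are
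$$I_\nu=\{y:\nu((W-y)_+)\ge\ell_\nu/4\ \text{ and }\ \nu((y-W)_+)\ge\ell_\nu/4\}.$$
This is a compact interval with $m_\nu$ in its interior. Its right endpoint $b_\nu$ satisfies $\nu((W-b_\nu)_+)=\ell_\nu/4$.

**Lemma A.4 (Few Levels Suffice).** If $D(\mathcal N)\le D$, then some set of at most $28D$ points meets every $I_\nu$ with $\nu\in\mathcal N$ and $\ell_\nu>0$.

*Proof.* We use the classical piercing property: a bounded family of compact intervals with at most $k$ pairwise disjoint members can be pierced by $k$ points. To see this, take the infimum $y$ of the right endpoints. Intervals missing $y$ lie strictly to its right. Any finite collection of them is disjoint from an interval ending sufficiently near $y$. So at most $k-1$ of them are pairwise disjoint, and induction applies.

Discard laws with $\ell_\nu=0$, and assume some law remains.

*Step 1: anchors.* By Markov's inequality, $W$ lies in $[m_\nu-4\ell_\nu,m_\nu+4\ell_\nu]$ with $\nu$-probability at least $1/2$. Apply Definition 4.1 with $w=1$ and indicator functions $w_i$. It shows that at most $2D$ of these intervals are pairwise disjoint. Pierce them by a set $Z$ with $|Z|\le2D$.

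Let $G(v)=\operatorname{dist}(v,Z)$. Since $G$ is $1$-Lipschitz,
$$\nu(G(W))\le G(m_\nu)+2\ell_\nu\le6\ell_\nu.\tag{1}$$
Add to $Z$ the midpoints of its consecutive points, obtaining at most $4D$ points. On each $I_\nu$ that misses all of them, $G$ has constant slope $+1$ or $-1$.

*Step 2: tents.* Take finitely many disjoint intervals $I_{\nu_i}$ of the first kind, and abbreviate their parameters by $m_i,\ell_i,b_i$. Define
$$t_i(v)=(b_i-m_i-|v-b_i|)_+.$$
Since $t_i(v)\ge(v-m_i)_+-2(v-b_i)_+$,
$$\nu_i(t_i(W))\ge\ell_i/2.\tag{2}$$

We claim that $\sum_it_i\le G$. Group the intervals by the maximal segment $(z,z+s)$ on which $G$ increases, where $z\in Z$ and $s\le\infty$. Within a group, the intervals $[m_i,b_i]$ are disjoint subsets of that segment.

For $v\le z+s$, the value $t_i(v)$ is at most the length of $[m_i,b_i]\cap(-\infty,v]$. The group's sum is therefore at most $(v-z)_+$. For $v=z+s+u$ with $u\ge0$, its sum is at most
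$$\sum_i(b_i-m_i-u)_+\le(s-u)_+.$$
So the group's sum is at most $G$ on $(z,z+2s)$ and vanishes elsewhere. These gaps of $Z$ are disjoint for different groups, which proves the claim.

*Step 3: counting.* Apply Definition 4.1 with $w=G(W)$ and $w_i=t_i(W)$. By (1) and (2), every term is at least $1/12$. So at most $12D$ intervals of the first kind are pairwise disjoint, and $12D$ points pierce them all. Reflection handles the second kind. The total is at most $4D+12D+12D$. ∎

**Proof of Lemma A.3.** Let $Y$ be the union of the sets from Lemma A.4 for $W_1,\dots,W_Q$. Let $F$ be continuous and piecewise linear, with $F(0)=0$ and rightmost slope $1$. Its slope is multiplied by $e^{-9\eta}$ on crossing each point of $Y$ leftward. Since $|Y|\le28DQ$, the slope bounds hold.

Fix $W=W_q$, $\nu$ and $\nu'$, and drop subscripts. If $\ell=0$, then $W=m$ almost surely under both laws, and there is nothing to prove.

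Otherwise, $I_\nu$ contains $m$ and a point of $Y$. So it contains either the first point of $Y$ above $m$, or the last point of $Y$ at or below $m$. Call this point $y$. Put $k(v)=(v-y)_+$ in the first case and $k(v)=(y-v)_+$ in the second. If $s$ is the right slope of $F$ at $m$, then for all $v$,
$$F(v)\ge F(m)+s(v-m)+s(1-e^{-9\eta})k(v).$$
We have $\nu'(W-m)\ge(e^{-\eta}-e^\eta)\ell$ and $\nu'(k(W))\ge e^{-\eta}\ell/4$. It therefore suffices that
$$1-e^{-9\eta}\ge4(e^{2\eta}-1).$$
This holds at $\eta=0$ and $\eta=1/100$, and between them by concavity of the difference. ∎

### A.4 Capacity Bounds

**Proof of Proposition 4.2.** For (a), the matrix with entries $\nu_i(w_j)/\nu_i(w)$ is substochastic and has rank at most $k$. It has at most $k$ nonzero eigenvalues, each of modulus at most one. Its trace is therefore at most $k$.

For (d), replacing a law by one at distance at most $\eta$ changes each ratio by a factor of at most $e^{2\eta}$. Part (b) follows, since a singleton has capacity one and capacity is subadditive over unions.

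For (c), put $\psi(u)=\log\int we^{\langle u,t\rangle}d\mu$. Let $u(x)$ maximize $\langle u,t(x)\rangle-\psi(u)$ among the finitely many parameters of the $\nu_i$. The sum in Definition 4.1 is at most
$$\int w(x)\,e^{\langle u(x),t(x)\rangle-\psi(u(x))}\,\mu(dx).$$
Partition $\mathcal X$ according to the unit lattice cube containing $u(x)+t(x)$. There are at most $(2R+1)^n$ parts.

Fix a point in one part, with values $u',t'$. For any other point in it, with values $u,t$, optimality of $u'$ for $t'$ gives
$$[\langle u,t\rangle-\psi(u)]-[\langle u',t\rangle-\psi(u')]\le\langle u-u',t-t'\rangle\le\tfrac14\|(u+t)-(u'+t')\|_2^2\le\tfrac n4.$$
Since $\int we^{\langle u',t\rangle-\psi(u')}d\mu=1$, each part contributes at most $e^{n/4}$. ∎

### A.5 Gaussian Systems

**Lemma A.5 (Linear Designs).** For a $d$-dimensional space of bounded real functions, there is a list of $O(d\log2d)$ points such that $\sup g^2\le\sum_jg(z_j)^2$ for every $g$ in the space.

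*Proof.* Choose $d$ evaluation vectors whose absolute determinant is at least half the supremum, as in a barycentric spanner [20]. In that basis, Cramer's rule puts every evaluation vector in $[-2,2]^d$.

Start with these $d$ points, and let $\Gamma$ be the sum of $vv^\top$ over the list. Append any point with $v^\top\Gamma^{-1}v>1$. Each addition at least doubles $\det\Gamma$, while a list of length $E$ has $\det\Gamma\le(4E)^d$. The process stops at $E=O(d\log2d)$, and Cauchy–Schwarz gives the claim. ∎

**Proof of Corollary 5.4.** Let $\nu_u$ be the row with drift $u$. Proposition 4.2(c), with parameter $u/\sigma$ and statistic $x/\sigma$, gives $D\le(4/\sigma)^n$. The log density ratio of two rows is affine and vanishes somewhere on the cube, so
$$d_\infty(\nu_u,\nu_v)\le\|u-v\|_1/\sigma^2.\tag{3}$$

The coordinates are independent, with variances in $[c_0\sigma^2,\sigma^2]$ for an absolute $c_0>0$. The upper bound holds because conditioning a normal variable on an interval reduces its variance. The lower bound holds because each density is $O(1/\sigma)$. Thus the log-partition function has Hessian in $u$ between $c_0\sigma^{-2}I$ and $\sigma^{-2}I$. It follows that
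$$\frac{c_0\|u-v\|_2^2}{8\sigma^2}\le-\log\big(1-d_H(\nu_u,\nu_v)^2\big)\le\frac{\|u-v\|_2^2}{8\sigma^2},\qquad \mathrm{KL}(\nu_u\|\nu_v)\le\frac{\|u-v\|_2^2}{2\sigma^2}.\tag{4}$$
Together, (3) and (4) give $\beta=\Omega(\sigma^2/n)$.

*(a)* Apply Lemma A.5 to the span of the admissible drifts, viewed as real functions of $(x,a)$ and a coordinate index. By (4), repeating each selected pair $O(n)$ times gives a core. A grid of drift values at the $d$ spanner points, together with (3), gives a cover with $\log|\mathcal P_0|=\tilde O(d)$. Apply Theorem 5.1.

*(b)* Take $\eta$ as in Algorithm 1 and $\Delta=260\eta DQ$. Refine the label grid to a product grid on $\mathcal X\times\mathcal A$, with mesh a small constant times $\eta\sigma^2/(1+K)$. It has polynomially many cells.

Each coordinate mean of $\nu_u$ has derivative at least $c_0$ in $u_i$. By Hoeffding's inequality and bisection, polynomially many samples estimate $f$ at all cell centers to within a small constant times $\eta\sigma^2$. By (3), the resulting piecewise constant drift gives a kernel within distance $\eta/2$ of $P$.

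Its cell probabilities are products of ratios of Gaussian integrals and are at least $\exp(-\mathrm{poly})$. We can rescale them by factors in $[e^{-\eta/2},e^{\eta/2}]$ to rational probabilities of polynomial length. This gives $\hat P$ with $d_\infty(P,\hat P)\le\eta$.

Under $\hat P$, cells and automaton states form a finite MDP. For Büchi or Rabin acceptance, its optimal value $\hat v$ and a memoryless optimal policy are computable in polynomial time [24, 25]. Under $P$, that policy is accepted with probability at least $e^{-2\Delta}\hat v(x_0,q_0)$, by Section A.2.

Now consider any history-dependent policy. Apply Lemma A.3 to the rows of $\hat P$ and the functions $x'\mapsto-\hat v(x',\mathsf{next}(q,L(x')))$. Put $G(v)=-F(-v)$. By that lemma and Bellman's inequality, $G(\hat v(x_t,q_t))$ is a nonnegative supermartingale under $P$.

Each possible transition of the finite MDP has conditional $P$-probability bounded away from zero. So the abstract state-action pairs visited infinitely often almost surely form an end component. On an accepted run this component is accepting, and $\hat v=1$ on it. Hence
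$$\mathbb P(\mathrm{Acc})\le G(\hat v(x_0,q_0))/G(1)\le e^\Delta\hat v(x_0,q_0).$$
Since $e^{-3\Delta}\ge1-\varepsilon$, the result follows. ∎

## B Lower Bound Proofs

**Proof of Theorem 6.1.** Set
$$K=\lfloor(D-3)/2\rfloor,\qquad M=K(Q-2),\qquad \beta_0=48\beta,\qquad b=120\varepsilon/M.$$

*Construction.* Actions $a$ and the unknown parameter $\theta$ lie in $\{\pm1\}^d$. The states are an initial state $o$ and two ladders $(\pm,i)$, $0\le i\le K$. From $o$, the chain moves to $(+,0)$ or $(-,0)$ with equal probability.

On a ladder, the chain either advances or returns to $o$. Advancing increments $i$, except that $K$ is followed by $1$. The advance probability is $\beta_0(1+b\langle\theta,a\rangle/d)$ on the plus ladder and $\beta_0$ on the minus ladder.

The task is to make $M$ consecutive advances on the plus ladder before doing so on the minus ladder. Label $o$ and the two states $(\pm,K)$. An automaton counts visits to $(\pm,K)$ since the last $o$, using $Q-2$ counter states and two sinks. In LTL, let $\alpha_1^\pm$ be the label of $(\pm,K)$ and put
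$$\alpha_{j+1}^\pm=\alpha_1^\pm\wedge\mathsf X(\neg o\ \mathsf U\ \alpha_j^\pm).$$
On runs of these models, the task is $(\neg\alpha^-_{Q-2})\ \mathsf U\ \alpha^+_{Q-2}$.

*Parameters.* There are at most $D$ states, so Assumption 2 holds. For advance probabilities $p,p'\in[\beta_0/2,3\beta_0/2]$,
$$d_\infty\le\frac{2|p-p'|}{\beta_0},\qquad \frac{(p-p')^2}{12\beta_0}\le d_H^2\le\mathrm{KL}\le\frac{4(p-p')^2}{\beta_0}.$$
These give Assumption 1. Lemma A.5, with each point repeated a constant number of times, gives the cores.

*Value.* Let $\bar a_j$ be a policy's mean action at the $j$th advance on the plus ladder, and let $\bar a=M^{-1}\sum_j\bar a_j$. Excursions from $o$ are independent, so
$$\log\frac{p_\pi}{1-p_\pi}=\sum_{j=1}^M\log\big(1+b\langle\theta,\bar a_j\rangle/d\big).$$
This lies in $[-1,1]$, where the logistic function has slope at least $1/6$. Also $\log(1+b)-\log(1+by)\ge b(1-y)/2$ for $|y|\le1$. Hence
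$$p^*-p_\pi\ge10\varepsilon\,(1-\langle\theta,\bar a\rangle/d).$$
A successful learner therefore has $\mathbb E_\theta\langle\theta,\bar a\rangle/d\ge\frac34\cdot\frac9{10}-\frac14>0.4$ for every $\theta$.

*Information.* Flipping one coordinate of $\theta$ changes any query's law by at most $16\beta_0b^2/d^2$ in KL divergence. Pair parameters that differ in coordinate $i$. With $N$ queries, the chain rule and Pinsker's inequality bound the average over $\theta$ of $\mathbb E_\theta[\theta_i\bar a_i]$ by $\sqrt{8N\beta_0b^2/d^2}$. Thus $N=\Omega(d^2/(\beta_0b^2))$, as claimed. ∎

**Proof of Theorem 6.2.** Divide the cube into $k^n$ equal cells, where $k=\lfloor c_n/(\sigma\sqrt{\log(1/\sigma\varepsilon)})\rfloor$ and $c_n>0$ is small. Put $M=\lfloor(k^n-3)/4\rfloor$ and $b=30\varepsilon/M$. Name one cell "start", and name distinct other cells $(s,i)$ for $s\in\{\pm1\}$ and $|i|\le M$.

Define a base drift as follows. In the start cell, action $s\in\{\pm1\}$ aims at the center of $(s,0)$. In cell $(s,i)$ with $|i|<M$, the drift aims at the center of $(s,i+s\chi)$. Here $\chi\in\{\pm1\}$ is the sign of the current state's first coordinate relative to its cell center. Elsewhere the drift aims at the current cell's center.

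The two models add $\theta\sigma be_1$ to this drift, with $\theta=\pm1$. The task is to reach a cell with $i=M$ before one with $i=-M$.

Consider the ideal walk whose signs $\chi$ are independent and positive with probability $\Phi(\theta b)$, where $\Phi$ is the standard normal distribution function. Its expected duration is at most $M^2$. Since $\Phi(b)/\Phi(-b)\ge e^b$, the gambler's ruin formula shows that it wins with probability at least $\frac12+5\varepsilon$ if $s=\theta$. By symmetry, it wins with probability at most $\frac12-5\varepsilon$ otherwise.

An unconditioned Gaussian draw misses its intended cell with probability at most
$$2n\exp\!\big(-1/(32k^2\sigma^2)\big)\le\varepsilon/(M^2+1).$$
Realize the conditioning by rejection sampling. The system then agrees with the ideal walk until absorption, except with probability at most $\varepsilon$.

An $\varepsilon$-optimal policy must therefore choose $s=\theta$ with probability above $1/2$, which identifies $\theta$. By (4), each query has KL divergence at most $2b^2$ between the models. Pinsker's inequality gives $N\ge1/(4b^2)=\Omega(M^2/\varepsilon^2)$. ∎

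**Proof of Theorem 6.3.** *Sufficiency.* Suppose $\mathcal N$ is totally bounded in $d_\infty$. Proposition 4.2(b) gives finite capacity.

For each $\eta>0$ there is $\rho>0$ such that $d_H\le\rho$ implies $d_\infty\le\eta$ on $\mathcal N$. Otherwise, take pairs with $d_H\to0$ and $d_\infty>\eta$, and pass to $d_\infty$-Cauchy subsequences. Their log densities converge in $L^\infty$, so both sequences have $d_\infty$-limits. The limits coincide because $d_H\to0$, which is a contradiction.

This implication is the only use of Assumption 1 in Theorem 5.1. That proof now applies with $\mathcal P_0=\mathcal P$ and $E\le|\mathcal P|^2$.

*Necessity.* Otherwise, $\mathcal N$ has an infinite subset whose $d_\infty$-distances exceed some $\gamma>0$. Since it is totally bounded in $d_H$, this subset contains distinct $\nu,\nu'$ within total variation distance $u$, for arbitrarily small $u$. After exchanging them if needed, some set $B$ satisfies
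$$p':=\nu'(B)>e^\gamma p,\qquad p:=\nu(B).$$
Then $0<p'=O(u)$, with constants depending only on $\gamma$.

Use two actions. At every state, their rows are $(\nu,\nu')$ in one model and $(\nu',\nu)$ in the other. Start outside $B$, and require the first visit to $B$ to occur at an odd time. A four-state automaton expresses this. Alternating the two rows gives $p^*\ge1/(1+s)$, where $s=p/p'<e^{-\gamma}$.

Fix a policy. Given that $B$ has not been visited, the state at any positive time has law within $O(u)$ of $\nu(\cdot\mid B^c)$. So at odd times the policy chooses the first action with probability $\alpha\pm O(u)$, where $\alpha$ depends on neither the time nor the model.

In one of the models, the conditional probability of first entering $B$ is therefore at least $(p+p')/2-O(u)p'$ at every positive even time. At odd times it is at most $p'$. The policy then wins with probability at most $2/(3+s)+O(u)$. But
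$$\frac1{1+s}-\frac2{3+s}\ge\frac{1-e^{-\gamma}}8.$$
For $\varepsilon=(1-e^{-\gamma})/16$ and small $u$, no policy is $\varepsilon$-optimal in both models. The transcripts of $N$ queries differ by at most $Nu$ in total variation, so success requires $N\ge1/(2u)$. Since $u$ is arbitrary, $\mathcal N$ is not learnable. ∎
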